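# On the Optimal Cost of Verifying Neural ODEs with Stochastic Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many evaluations of the vector field are needed to bound the reachset of a Neural ODE within a factor $\mu$, with confidence $1-\gamma$. For $L$-Lipschitz fields in dimension $n\ge4$ and horizon $T$, put $W=e^{2LT}/(\mu-1)$. Every verifier, however adaptive, needs on the order of $\ln(1/\gamma)(cW)^{n-1}$ evaluations, and $c$ can be taken arbitrarily close to $1$ for long horizons. Conversely, we give a verifier that uses $\mathrm{poly}(n,LT)\ln(1/\gamma)W^{n-1}$ evaluations in total. For autonomous Lipschitz fields, the optimal cost grows as $(\mu-1)^{-(n-1)}$ with a stochastic guarantee and as $(\mu-1)^{-n}$ with a deterministic one. We extend this separation to every order of smoothness.

## Introduction

Gruenbacher et al. (2021) introduced *Stochastic Lagrangian Reachability* (SLR), which encloses the reachset of a Neural ODE in an ellipsoid by sampling the surface of the initial ball. They bound its iterations by a number $N_{max}$ of order $\sqrt n\,\ln(1/\gamma)\rho^{-(n-1)}$, where $\rho$ is the relative radius of a safety region. Each iteration solves at least one ODE. They leave open whether this exponential rate can be improved.

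We answer this question with cost measured in evaluations of the network, the usual measure for Neural ODEs. When only the Lipschitz constant of the field is known, the safety radius guaranteed at the optimum is $1/W$. We show that the resulting iteration count is essentially a lower bound for every method. Its exponent, its confidence factor and, for long horizons, even its base are optimal.

What can be removed is the cost of solving the ODEs. We integrate each trajectory as a small correction to a nearby one, and spend extra work only on trajectories that may still be the farthest. For fixed $n$, $T$ and $\gamma$, a trajectory then costs $O(1)$ evaluations on average, whatever the tolerance. No deterministic verifier can match this.

**Summary of results.**

- We prove a lower bound for all adaptive verifiers that is explicit in dimension, horizon, tolerance and confidence (Theorem 1).
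- We construct fields for which the base of the exponential approaches $W$ (Theorem 2).
- We give a verifier with base exactly $W$ (Theorem 3).
- We find the optimal cost for autonomous fields of smoothness $r$ at every confidence level, including certainty. It is exact up to constants when $n\ne2r+1$, and up to logarithms otherwise (Theorem 4).
- We show that reading the weights cannot lower the exponent $n-1$, under a standard complexity hypothesis (Theorem 5).

## Related Work

**Global optimization.** Hiding a bump is the classical way to prove lower bounds for Lipschitz optimization (Nemirovski and Yudin 1983). Bachoc, Cesari, and Gerchinovitz (2021) and Zhao (2026) give instance-dependent versions, and Dietrich et al. (2025) use the argument in reachability. There the objective is queried directly. Our perturbations must be produced by a flow, and Theorem 2 requires doing so with almost no loss in the Lipschitz constant.

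**Stochastic reachability.** GoTube (Gruenbacher et al. 2022) replaces the interval computations of SLR by statistical estimates. The closest lower bounds are those of Liu et al. (2026a,b), for recovering the image of an unknown initial set from independent endpoints. In the later paper, the upper and lower bases differ by a factor of $4$, and adaptive methods are explicitly left out of scope. Our task differs from theirs, since the initial ball is known and the tolerance is relative.

**Randomized numerical analysis.** Multilevel sampling for parameter-dependent integrals is due to Heinrich and Sindambiwe (1999), and the exponents of the tolerance in Theorem 4 coincide with theirs. Daun and Heinrich (2017) treat parameter-dependent ODEs. Both works recover a whole function in mean error, on a fixed domain. Kunsch and Rudolf (2019) find the optimal dependence on the confidence for a single integral.

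Our verifier also uses randomized Euler steps (Stengle 1990), Encke's classical idea of integrating the deviation from a reference orbit, and median elimination (Even-Dar, Mannor, and Mansour 2006). The change of measure in Theorem 4 follows bandit lower bounds (Mannor and Tsitsiklis 2004).

| Work | Task | Unit of cost | Lower bound covers |
|---|---|---|---|
| SLR | reachset radius | iteration | none given |
| Liu et al. | image of an unknown set | endpoint | independent samples |
| Daun and Heinrich | parametric solution | evaluation | randomized methods, fixed horizon |
| **This paper** | reachset radius | evaluation | adaptive methods, explicit in $n,T,\mu,\gamma$ |

*Table 1: Comparison with the closest results.*

## Setup

**Neural ODE.** We consider $\partial_tx=f(t,x)$ with $x(0)\in\mathcal B_0\subset\mathbb R^n$. After rescaling, $\mathcal B_0$ is the unit ball at the origin and $L=1$, so that $T$ stands for $LT$. The class $\mathcal F$ consists of the fields that are piecewise continuous in $t$, are $1$-Lipschitz in $x$, and satisfy $\|f(t,0)\|\le1$. Throughout, $d=n-1\ge1$, $T\ge1$, $\mu>1$, $\gamma\le1/4$ and $W=e^{2T}/(\mu-1)$.

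**Reachset radius.** Let $\chi$ be the flow from time $0$ to $T$. For an invertible matrix $A$, define
$$\delta^\star(f)=\max_{x\in\mathcal B_0}\|A(\chi(x)-\chi(0))\|.$$
SLR uses $A=(\partial_x\chi(0))^{-1}$ (Gruenbacher et al. 2020), which we call the *Lagrangian metric*.

Both $\chi$ and $\chi^{-1}$ are $e^T$-Lipschitz. Hence the maximum is attained on the sphere, and $\chi(\mathcal B_0)$ contains the ball of radius $e^{-T}$ around $\chi(0)$. This gives
$$\delta^\star\ge\|A\|e^{-T}.\tag{1}$$
The loss of SLR has Lipschitz constant $\lambda\le\|A\|e^T$, so its safety radius $(\mu-1)\delta^\star/\lambda$ is at least $1/W$.

**Definition 1 (Verifier).** A *$(\mu,\gamma)$-verifier* is a randomized algorithm that receives $A$ and queries points $(t,x)$ adaptively. A query returns $f(t,x)$ and all spatial derivatives that exist there. For every $f$ in the class, the output $\hat\delta$ must satisfy
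$$\Pr(\delta^\star\le\hat\delta\le\mu\delta^\star)\ge1-\gamma.$$
We write $Q$ for the infimum, over verifiers for $\mathcal F$, of the worst-case expected number of queries.

**Definition 2 (Autonomous fields).** For an integer $r\ge1$, the class $\mathcal F_r$ consists of the autonomous fields with $\|f(0)\|\le1$ whose derivatives of orders $0,\dots,r-1$ are $1$-Lipschitz. We write $Q_r$ for the corresponding cost at $T=1$.

Our upper bounds hold for every metric and use values of $f$ only. Our lower bounds hold for the Lagrangian metric, even if $\hat\delta\le\mu\delta^\star$ is required only with probability $3/4$.

## Main Results

We state the results with short sketches. The Appendix contains complete proofs.

### A Lower Bound for All Verifiers

**Theorem 1 (Lower Bound).** *If $W>23$ and $\gamma>0$, then*
$$Q\ge\tfrac16\ln(1/\gamma)\,(W/23)^{n-1}.$$

*Proof sketch:* The ball contracts at rate $1$, while states outside it are repelled at rate $1$. A hidden bump of width $23/W$ pushes one state outside. The bump is switched on and off at random, so each possible location must be inspected about $\ln(1/\gamma)$ times.

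The exponent $2T$ in $W$ is the price of a relative tolerance: errors can grow by $e^T$ while the reachset shrinks by the same factor.

### Optimality of the Base

Theorem 1 leaves room for an improvement by a factor $23^{n-1}$. For long horizons, the next result excludes any improvement of the base.

**Theorem 2 (Optimal Base).** *For every $a\in(0,1/4)$ there is $c_a>0$ with the following property. For every $\mu>1$ there is $T_0(a,\mu)$ such that, for all $T\ge T_0$, $n\ge2$ and $\gamma>0$,*
$$Q\ge c_a\ln(1/\gamma)\,\big((1-4a)W\big)^{n-1}.$$

*Proof sketch:* We flatten the ball into a disc with a level top. A hidden cone slowly turns horizontal separation into height, while distances keep growing at almost the maximal rate. The Lagrangian metric then magnifies this height by $e^T$.

### Multilevel Lagrangian Reachability

Let $w=(1-1/n)/W$ and $\rho_j=2^jw$, and let $J$ be the first index with $\rho_J\ge1$. For $j<J$, choose a smallest set $\mathcal V_j\subset\mathcal B_0$ whose $\rho_j$-balls cover the sphere. Put $\mathcal V_J=\{0\}$. The *parent* of $v\in\mathcal V_j$ is a nearest point of $\mathcal V_{j+1}$.

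A node $v$ with parent $u$ receives a path $Y_v=Y_u+Z$, where $Z(0)=v-u$. We split $[0,T]$ into $m$ equal steps and keep $Z$ constant during each. At the end of a step we update
$$Z\leftarrow Z+\frac Tm\big(f(\tau,Y_v(\tau))-f(\tau,Y_u(\tau))\big),\tag{2}$$
where $\tau$ is a fresh uniform time in that step. For the root, $Z(0)=0$ and the parent terms are omitted.

**Algorithm 1: Multilevel Lagrangian Reachability** (with $A$ scaled to $\|A\|=1$)

1. Set $S\leftarrow\mathcal V_0$ and $i\leftarrow1$.
2. Compute fresh paths for $S$ and its ancestors, starting at the root. On level $j$ use $m_j=\lceil C_1n^2T^4(i+j)^6\,4^j\,(\ln(1/\gamma)+i+2)\rceil$ steps, where $C_1$ is a large absolute constant.
3. Give each $v\in S$ the score $\|A(Y_v(T)-Y_{\rm root}(T))\|$.
4. If $|S|>1$, keep the $\lceil|S|/2\rceil$ nodes with the highest scores, increment $i$, and go to step 2.
5. Return the remaining score plus $\big(w+\frac1{2nW}\big)e^T$.

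**Theorem 3 (Convergence Rate).** *For $n\ge4$, $W\ge2$ and $\gamma>0$, Algorithm 1 is a $(\mu,\gamma)$-verifier. For an absolute constant $C$, it makes at most*
$$C\,(nT)^4\ln(1/\gamma)\,W^{n-1}$$
*evaluations.*

*Proof sketch:* The integration defects add along the tree, so Grönwall's inequality is applied only once. Moving up one level multiplies the number of steps by about $4$ and divides the bound on the number of nodes by at least $8$. Halving avoids a union bound over the leaves.

By Theorems 2 and 3, for fixed $\mu$ and $\gamma$, both $\liminf_nQ^{1/n}$ and $\limsup_nQ^{1/n}$ are asymptotic to $e^{2T}/(\mu-1)$ as $T\to\infty$.

### Stochastic versus Deterministic Guarantees

The fields above vary rapidly in time. We now turn to autonomous fields, for which certainty has a finite cost.

**Theorem 4 (Cost of Confidence).** *Fix $n\ge2$ and $r\ge1$. For small $\varepsilon=\mu-1$ and $0\le\gamma\le1/4$, put*
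$$\Gamma=\min\{\ln(1/\gamma),\varepsilon^{-1/r}\},\qquad\Phi=\max\big\{\Gamma\varepsilon^{-(n-1)/r},\ (\Gamma/\varepsilon^2)^{n/(2r+1)}\big\}.$$
*If $n\ne2r+1$, then $c\Phi\le Q_r\le C\Phi$, where $c,C>0$ depend only on $n$ and $r$. If $n=2r+1$, the upper bound has an extra factor $\ln^9(1/\varepsilon)$. In all cases, the optimal cost of deterministic verifiers is $\Theta(\varepsilon^{-n/r})$.*

*Proof sketch:* A radial field encodes the largest row sum of a bit matrix in $\delta^\star$. For the upper bound, the nodes of the tree carry polynomials in the polar coordinates.

Thus, for $n>2r+1$, a stochastic guarantee saves exactly one dimension. The saving is lost once $\ln(1/\gamma)$ reaches $\varepsilon^{-1/r}$. A randomized verifier that must always be conservative gains nothing over a deterministic one.

### Computational Complexity

For fixed $n$ and $T$, the covers can be taken to be grids, and Algorithm 1 spends $O(\log W)$ arithmetic operations per evaluation. Methods based on interval arithmetic, including SLR, also inspect the network, which Definition 1 does not model.

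To cover them we use the randomized Strong Exponential Time Hypothesis (SETH; Impagliazzo and Paturi 2001). It states that for each $\eta>0$ there is a $k$ such that $k$-SAT on $N$ variables has no bounded-error algorithm with running time $2^{(1-\eta)N}\mathrm{poly}(N)$.

**Theorem 5 (Access to the Weights).** *Fix $n\ge2$ and $\eta\in(0,1)$. Under randomized SETH, no algorithm that reads a ReLU network $f\in\mathcal F_1$ of bit size $s$ meets the guarantee of a $(1+\varepsilon,1/4)$-verifier in time $\varepsilon^{-(n-1-\eta)}\mathrm{poly}(s)$.*

*Proof sketch:* Iterated tent maps, as in Telgarsky (2016), assign a truth assignment to each cell of a cap. The field moves only the satisfying cells.

## Conclusions and Future Work

For general Lipschitz Neural ODEs, the exponential rate of SLR is unavoidable. However, the whole verification can be done with about as many network evaluations as SLR has iterations.

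Three gaps remain: the polynomial factor in Theorem 3, the exact base at a fixed horizon, and the logarithms at $n=2r+1$. Our lower bounds concern the worst case, so they leave room for faster methods on restricted architectures.

## Appendix

We write $\Pi_R$ for the projection onto the ball of radius $R$ at the origin.

**Lemma 1 (Hiding).** *Let $z$ be a random parameter, let $p\in(0,1)$, and let $f_0\in\mathcal F$ satisfy $f_0(t,0)=0$. Suppose that:*

1. *for every $z$, the field $f_0+g_z$ lies in $\mathcal F$, and $g_z$ vanishes near $x=0$;*
2. *for every $(t,x)$, we have $\Pr_z(x\in\operatorname{supp}g_z(t,\cdot))\le\theta$;*
3. *for every $z$, we have $\delta^\star(f_0+pg_z)>\mu\delta^\star(f_0)$.*

*Then*
$$Q\ge\frac{\ln(1/\gamma)}{8\theta\ln(1/(1-p))}.$$

*Proof.* Suppose a verifier makes $N$ queries on $f_0$ in expectation. Fix $z$ such that at most $\theta N$ of them fall in the support of $g_z$, in expectation. By Markov's inequality, with probability at least $1/2$ the run on $f_0$ makes at most $4\theta N$ such queries and outputs at most $\mu\delta^\star(f_0)$.

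Split $[0,T]$ into $k$ equal slots. Independently on each slot, let $\omega(t)$ be $1$ with probability $p$ and $0$ otherwise. Then $f_0+\omega g_z\in\mathcal F$, and its Lagrangian metric is that of $f_0$.

Let $y$ be a farthest trajectory of $f_0+pg_z$. By Kolmogorov's inequality,
$$\sup_t\Big\|\int_0^t(\omega(s)-p)\,g_z(s,y(s))\,ds\Big\|\to0$$
in probability as $k\to\infty$. Grönwall's inequality then gives $\delta^\star(f_0+\omega g_z)>\mu\delta^\star(f_0)$ with probability $1-o(1)$.

Run the verifier on $f_0+\omega g_z$ with the same coins. The two runs agree if $\omega=0$ at every query of the first run that lies in the support. Hence $\gamma\ge\frac12(1-p)^{4\theta N}-o(1)$. Let $k\to\infty$ and use $\ln\frac1{2\gamma}\ge\frac12\ln\frac1\gamma$. ∎

### Proof of Theorem 1 (Lower Bound)

Let $f_0=0$ for $t<1$. For $t\ge1$, let
$$f_0(t,x)=x-2\Pi_{R(t)}(x),\qquad R(t)=e^{1-t}.$$
Reflections in convex sets are nonexpansive, so $f_0\in\mathcal F$. The reachset at time $t\ge1$ is the ball of radius $R(t)$, and the Lagrangian metric is a multiple of the Euclidean one. Outside that ball, $\partial_t(\|x\|-R)=\|x\|-R$.

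Let $z$ be uniform on the sphere, $w=23/W<1$ and $p=1/2$. Set $g_z=(w-\|x-z\|)_+\,z$ for $t<1$, and $g_z=0$ afterwards. Under $f_0+g_z/2$, the state $z$ moves outward by $w(1-e^{-1/2})>w/3$ before time $1$. Therefore
$$\frac{\delta^\star(f_0+g_z/2)}{\delta^\star(f_0)}>1+\frac w3e^{2T-2}=1+\frac{23}{3e^2}(\mu-1)>\mu.$$

Surface area is monotone under inclusion of convex bodies, so a ball of radius $w$ contains at most a fraction $w^d$ of the sphere. Lemma 1 applies with $\theta=w^d$, and $8\ln2<6$. ∎

### Proof of Theorem 2 (Optimal Base)

Write $x=(\xi,\zeta)\in\mathbb R^d\times\mathbb R$. Let $\kappa\in(0,1)$ and $\sigma=\sqrt{1-\kappa^2}$. If a scalar function $\phi$ is $1$-Lipschitz in the variables $(\sigma\xi,\zeta)$, then the field $(\kappa\xi,\phi)$ is $1$-Lipschitz, because
$$\kappa^2\|\Delta\xi\|^2+|\Delta\phi|^2\le(\kappa^2+\sigma^2)\|\Delta\xi\|^2+|\Delta\zeta|^2.\tag{3}$$

**Parameters.** Put $\tau=-\frac12\ln(1-(1-a)^2)$ and
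$$\beta(u)=-\frac1{2\tau}\ln\big(1-\min\{\|u\|,1-a\}^2\big)\in[0,1].$$
For $\|u\|<1-a$ we have $\beta\ge\|u\|^2/(2\tau)$ and $\|\nabla\beta\|=\|u\|/(\tau(1-\|u\|^2))$. Thus $\|\nabla\beta\|^2\le C_a\beta$ almost everywhere.

Choose $\kappa$ so close to $1$ that $(\kappa-\sigma)e^{-(1-\kappa)\tau}\ge1-a$. Then choose $t_1\ge1$ with $\sigma^2e^{2t_1}\ge C_a$, and put $t_2=t_1+\tau$. A time $t_3>t_2$ is fixed below. All of these depend on $a$ alone. Set
$$H(t)=e^{-t},\quad\Lambda(t)=e^{t_1+\kappa(t-t_1)},\quad w=\frac1{(1-3a)W},\quad\rho(t)=w\Lambda(t).$$
Let $z$ be uniform in the $d$-dimensional ball of radius $1-a$. The perturbation $g_z$ is zero outside the third of the following four phases.

**Flattening, $0\le t<t_1$.** Take $f_0=(\xi,-\zeta)$.

**Levelling, $t_1\le t<t_2$.** Take $f_0=(\kappa\xi,\phi)$, where $\phi=-\zeta$ for $\zeta\le0$ and
$$\phi=-(1-\beta(\xi/\Lambda))\min\{\zeta,1\}\qquad\text{for }\zeta\ge0.$$
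For $\zeta>0$, the squared gradient of $\phi$ in $(\sigma\xi,\zeta)$ is at most $\beta+(1-\beta)^2\le1$. So (3) applies.

At time $t_2$, an initial state $(u,v)\in\mathcal B_0$ with $v\ge0$ has reached
$$\xi=\Lambda u,\qquad\zeta=\frac{Hv}{\sqrt{1-\min\{\|u\|,1-a\}^2}}.$$
States with $v<0$ have $\zeta=Hv$. Hence the reachset lies in $|\zeta|\le H$, and the initial state $(z,\sqrt{1-\|z\|^2})$ is at $(\Lambda z,H)$.

**Lifting, $t_2\le t<t_3$.** Let $b$ solve $\dot b=\sqrt{b^2+\sigma^2\rho^2}$ with $b(t_2)=0$. Define
$$\phi[\ell]=\max\Big\{-\zeta,\ -H+\dot b-\sqrt{\sigma^2\ell^2+(\zeta-H-b)^2}\Big\},$$
$$f_0=(\kappa\xi,\phi[\rho]),\qquad f_0+g_z=\big(\kappa\xi,\ \phi[\min\{\|\xi-\Lambda z\|,\rho\}]\big).$$
Both fields are $1$-Lipschitz by (3). They have the following properties.

- For $\zeta\le H$ we have $\phi[\rho]=-\zeta$. So the reachset of $f_0$ stays in $|\zeta|\le H$.
- We have $\|g_z\|\le\sigma\rho\le we^t$, and $g_z$ is supported in $\|\xi/\Lambda-z\|\le w$. So we may take $\theta=(w/(1-a))^d$.
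- Since $\dot b\le b+\sigma\rho$, the second entry of the maximum is at most $\zeta-2H+\sigma\rho$. For large $T$ we have $\sigma\rho\le H$ throughout this phase, and then $g_z=0$ for $\zeta\le H/2$.
- The curve $(\Lambda z,H+b)$ is a trajectory of $f_0+g_z$.

To estimate $b$, put $s=t-t_2$ and $B=be^{-s}/\rho(t_2)$. Then $B(0)=0$, $0\le\dot B\le\sigma$, and
$$(2B+\dot B)\dot B=\sigma^2e^{-2(1-\kappa)s}.$$
Integration gives $B^2+\sigma B\ge\frac{1+\kappa}2(1-e^{-2(1-\kappa)s})$. Fix $t_3$ so that the right side is at least $\kappa^2$ at $s=t_3-t_2$. Then $B\ge\kappa-\sigma$ at that time, and the choice of $\kappa$ yields
$$b(t_3)\ge(1-a)we^{t_3}.$$

Take $p=1-a/t_3$. By Grönwall's inequality, replacing $g_z$ by $pg_z$ moves the trajectory at time $t_3$ by at most $(1-p)t_3we^{t_3}=awe^{t_3}$. Its height above $H$ is therefore at least $(1-2a)we^{t_3}$.

**Amplification, $t_3\le t\le T$.** Take $f_0=(\Pi_1(\xi),\ |\zeta-H|-H)$, which is $1$-Lipschitz. States with $|\zeta|\le H$ keep this property. Above $H$, we have $\partial_t(\zeta-H)=\zeta-H$.

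**Conclusion.** The origin is fixed throughout. Since $\beta(u)=O(\|u\|^2)$, the deformation gradient there exists and equals $\operatorname{diag}(\Lambda(t_3)e^{T-t_3}I,\ e^{-T})$. The final reachset satisfies $\|\xi\|\le\Lambda(t_3)+T$. In the Lagrangian metric, we obtain
$$\delta^\star(f_0)\le1+(1+T)e^{t_3-T},$$
$$\delta^\star(f_0+pg_z)\ge1+(1-2a)we^{2T}=1+\frac{1-2a}{1-3a}(\mu-1).$$
The first bound tends to $1$, and the second is a constant larger than $\mu$. So Lemma 1 applies for $T\ge T_0(a,\mu)$. Finally, $1/\theta\ge((1-4a)W)^d$, and $p$ depends only on $a$. ∎

### Proof of Theorem 3 (Convergence Rate)

The next lemma is the median-elimination argument. It needs no independence between candidates.

**Lemma 2 (Halving).** *Let finitely many candidates have fixed values. Suppose that in round $i$, given the earlier rounds, each surviving candidate's score misses its value by more than $\alpha/(4i^2)$ with probability at most $\gamma e^{-i-2}$. If candidates are halved as in Algorithm 1, then the final score is within $\alpha$ of the largest value with probability at least $1-\gamma$.*

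*Proof.* Consider round $i$. By Markov's inequality, except with probability $3\gamma e^{-i-2}$, the best survivor is scored accurately and fewer than half of the survivors are not.

In that case, either the best survivor is kept, or an accurately scored candidate with at least its score is kept. The largest surviving value thus falls by at most $\alpha/(2i^2)$. The same bound covers the error of the final score. Summing over the rounds, the losses total less than $\alpha$ and the failure probabilities less than $\gamma$. ∎

We use two published facts.

- For $d\ge3$, the sphere $S^d$ can be covered by caps of any given acute angular radius so that each point lies in at most $400d\ln d$ caps (Böröczky and Wintsche 2003).
- A Euclidean martingale $X$ that starts at $0$ and has increments bounded by $c_l$ satisfies $\Pr(\|X\|\ge s)\le2\exp(-s^2/(2\sum c_l^2))$ (Pinelis 1994). Hence $\|X\|_{L^k}\le C(k\sum c_l^2)^{1/2}$ for $k\ge1$.

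**The tree.** A cap of angular radius $\arcsin\rho$ lies in a $\rho$-ball centered in $\mathcal B_0$. Comparison with its base disc shows that its relative area is at least $c\rho^d/\sqrt n$. Put $N=Cn^2w^{-d}$, which is $O(n^2W^d)$. The first fact gives $|\mathcal V_j|\le2^{-dj}N$ for $j<J$. Since $d\ge3$, we have $|\mathcal V_j|\le8^{1-j}N$ for all $j\le J$.

Every ball of a smallest cover meets the sphere. So a node on level $j$ is within $\rho_j+\rho_{j+1}=3\rho_j$ of its parent.

**Accuracy.** Let $v$ be on level $j$ with parent $u$, and put $G(t)=f(t,Y_v(t))-f(t,Y_u(t))$. Then $\|G\|\le\|Z\|$, so (2) gives $\|G(t)\|\le3\rho_je^t$ surely. At the root the same bound follows from $\|G\|\le1+\|Z\|\le e^t$.

Define the *defect* $D_v(t)=Y_v(t)-v-\int_0^tf(s,Y_v(s))\,ds$. Then
$$D_v(t)=D_u(t)+\Big[Z(t)-Z(0)-\int_0^tG(s)\,ds\Big],$$
with $D_u=0$ at the root.

Condition on the parent's path. The bracket is a sum of at most $m_j$ martingale increments and one incomplete step, each of norm at most $6\rho_je^tT/m_j$. Its $L^k$ norm is therefore at most $C\rho_je^tT\sqrt{k/m_j}$.

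Grönwall's inequality gives
$$\|Y_v(T)-\chi(v)\|\le\|D_v(T)\|+\int_0^Te^{T-t}\|D_v(t)\|\,dt.$$
In round $i$, take $k=\ln(1/\gamma)+i+2$. By Minkowski's inequality, the left side has $L^k$ norm at most
$$CT^2e^T\sum_j\rho_j\sqrt{k/m_j}\le\frac{Cwe^T}{n\sqrt{C_1}}\sum_{j\ge0}(i+j)^{-3}\le\frac{2Cwe^T}{n\sqrt{C_1}\,i^2}.$$
This holds for every node, including the root. For large $C_1$, Markov's inequality for the $k$-th moment verifies the hypothesis of Lemma 2, with $\alpha=e^T/(2nW)$ and values $\|A(\chi(v)-\chi(0))\|$.

The largest value lies in $[\delta^\star-we^T,\delta^\star]$. So with probability at least $1-\gamma$,
$$\delta^\star\le\hat\delta\le\delta^\star+we^T+2\alpha=\delta^\star+(\mu-1)e^{-T}\le\mu\delta^\star,$$
where the last step uses (1).

**Cost.** In round $i$, the number of paths computed on level $j$ is at most
$$N\min\{2^{2-i},8^{1-j}\}\le8N\,2^{-i/4}\,2^{-9j/4}.$$
Each costs at most $2m_j\le Cn^2T^4\ln(1/\gamma)(i+j)^7\,4^j$ evaluations. The series $\sum_{i,j}(i+j)^7\,2^{-(i+j)/4}$ converges. ∎

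### Proof of Theorem 4 (Cost of Confidence)

Constants now depend on $n$ and $r$. Put $h_1=\varepsilon^{1/r}$ and $h_0=(\varepsilon^2/\Gamma)^{1/(2r+1)}$. Then
$$h_0\ge h_1,\qquad h_0^{-n}=\Gamma\varepsilon^{-2}h_0^{2r-d},\qquad\Phi=\max\{\Gamma h_1^{-d},h_0^{-n}\}.\tag{4}$$

**Hard fields.** Let $\psi:\mathbb R^n\to[0,1]$ be a nonzero, smooth, radially nonincreasing function supported in the open unit ball. Put $c_\psi=\int\psi(se_1)\,ds$. Let $\vartheta$ be a smooth cutoff that equals $0$ on $[0,1/4]$ and $1$ on $[1/2,\infty)$.

Fix a small constant $v\in(0,1]$. For small $h$, choose $K\ge ch^{-d}$ unit vectors $u_i$ at mutual distance at least $4h$, and let $m=2\lfloor v/(12h)\rfloor$. For $b\in\{0,1\}^{K\times m}$, define
$$g(x)=h^r\sum_{i,j}b_{ij}\,\psi\Big(\frac{x-(1+2jh)u_i}h\Big),\qquad f(x)=\frac{v\,\vartheta(\|x\|)}{1-g(x)}\cdot\frac x{\|x\|}.$$
The bumps have disjoint supports in the shell $1\le\|x\|\le1+v/2$, and each ray meets at most one row. We have $0\le g\le1/2$, and the derivatives of $g$ up to order $r$ are bounded independently of $h$. Hence $f\in\mathcal F_r$ if $v$ is small. Its Lagrangian metric is Euclidean, and a query reveals at most one bit.

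Trajectories are radial. The one starting at a unit vector $u$ ends at the radius $R$ with $\int_1^R(1-g(su))\,ds=v$, so $R=1+v+\int g(su)\,ds$. Line integrals of $\psi$ are largest through its center. Therefore
$$\delta^\star=1+v+c_\psi h^{r+1}\max_i\sum_jb_{ij}\le3.$$

Let $\Delta=\lceil4\varepsilon/(c_\psi h^{r+1})\rceil$. Raising the largest row sum by $\Delta$ multiplies $\delta^\star$ by more than $\mu$. Also $\Delta/m\le C(\varepsilon h^{-r}+h)$. This is at most $1/8$ for small $h\ge C_2h_1$, where $C_2$ is a large constant.

**Lower bound.** Under the null distribution, let the rows be independent and uniform among vectors with $m/2$ ones. If a verifier makes $N$ queries in expectation, some row receives at most $N/K$ of them. Under the alternative, give that row $m/2+\Delta$ ones.

Put $s=4N/K$ and suppose that $s\le m/4$. Stop the verifier before it exceeds $s$ queries to this row. Consider the event that it finishes and outputs at most $\mu$ times the null radius. This has probability at least $1/2$ under the null and at most $\gamma$ under the alternative. The Kullback–Leibler divergence between the two transcripts is thus at least
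$$\tfrac12\ln\frac1{4\gamma(1-\gamma)}\ge\tfrac1{10}\ln\frac1\gamma.$$

Given the past, a new bit of this row equals $1$ with some probability $p\in[1/3,2/3]$ under the null. Under the alternative this probability is $p'$, with $0\le p'-p\le4\Delta/(3m)\le1/6$. The bit contributes at most $(p'-p)^2/(p'(1-p'))\le13\Delta^2/m^2$ to the divergence.

By the chain rule, either $s>m/4$ or $13s\Delta^2/m^2\ge\frac1{10}\ln\frac1\gamma$. Hence
$$N\ge cK\min\{m,\ \ln(1/\gamma)\,m^2/\Delta^2\}.$$
The choice $h=C_2h_1$ gives $N\ge c\Gamma h_1^{-d}$. For $h=C_2h_0$ we have $\Gamma m^2/\Delta^2\ge c/h_0$, which gives $N\ge ch_0^{-n}$.

**Interpolation.** For the upper bounds, scale $\|A\|=1$. By (1), it suffices to estimate $\delta^\star$ within $C\varepsilon$, add the error bound, and rescale $\varepsilon$ by a constant.

Parametrize the sphere by polar coordinates $\varphi\in[0,1]^d$. Let $y(t,\varphi)$ be the corresponding trajectories and put $u=f(y)$. By the variational equations, the $\varphi$-derivatives of $y$ and $u$ of order less than $r$ are $C$-Lipschitz.

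For a dyadic cube $U$ of side $h$, let $\|\cdot\|_U$ be the supremum norm on $U$. Let $I_U$ be tensor-product interpolation at $r^d$ equally spaced nodes. It has norm at most $C$, and it approximates $y$ and $u$ within $Ch^r$. The map $F_U(P)=I_U(f\circ P)$ is $C$-Lipschitz and costs $r^d$ evaluations. The polynomial $I_Uy$ solves $\partial_tP=F_U(P)$ exactly.

**Deterministic verifier.** A trajectory can be computed with $O(1/h)$ evaluations as follows. On each time step of length $h$, start with the constant path and apply $r$ Picard iterations, interpolating the integrand at $r$ equally spaced times.

The distances to the local exact solution satisfy $e_0\le Ch$ and $e_{l+1}\le Ch(e_l+h^r)$. So the resulting continuous path $p$ has $\|\dot p-f(p)\|\le Ch^r$. By Grönwall's inequality, its position and velocity are both accurate to $Ch^r$.

Let $\ell_0\le\ell_1$ be the first dyadic levels with side at most $h_0$ and $h_1$, respectively. Solving at all nodes of level $\ell_1$ and at the center gives $\delta^\star$ within $C\varepsilon$, at cost $O(\varepsilon^{-n/r})$. Together with the lower bound at $\gamma=0$, this proves the deterministic claim. It also covers the case $\Gamma=\varepsilon^{-1/r}$.

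From now on $\Gamma=\ln(1/\gamma)$. We solve deterministically on level $\ell_0$ only, and compute a point $\hat c$ within $C\varepsilon$ of $\chi(0)$. This costs $O(h_0^{-n}+h_1^{-1})=O(\Phi)$.

**Randomized refinement.** A cube $U$ of side $h$, on a level between $\ell_0$ and $\ell_1$, receives a polynomial-valued path $Y_U=p+Z$ with $Y_U(0)=I_Uy(0)$. Its reference path $p$ and reference velocity $q$ are chosen as follows.

- On level $\ell_0$, the path $p$ interpolates the deterministic solutions, and $q=\dot p$.
- On finer levels, $p=Y_{U'}$ and $q=F_{U'}(Y_{U'})$, where $U'$ is the parent cube.

We update $Z$ as in (2), with $m$ steps and integrand $G=F_U(Y_U)-q$. Put
$$D_U=\sup_t\Big\|Y_U(t)-Y_U(0)-\int_0^tF_U(Y_U(s))\,ds\Big\|_U.$$
Grönwall's inequality gives $\|Y_U-I_Uy\|_U\le CD_U$ at all times.

Write $D'=D_{U'}$, with $D'=0$ on level $\ell_0$. Then $\|p-y\|_U$ and $\|q-u\|_U$ are at most $C(h^r+D')$. Since
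$$G=I_U\big(f(p+Z)-f(y)\big)+(I_Uu-u)+(u-q),$$
we get $\|G\|_U\le C(\|Z\|_U+h^r+D')$. Also $\|Z(0)\|_U\le Ch^r$. The discrete Grönwall inequality now gives $\|G\|_U\le C(h^r+D')$ surely.

The defects add as in Theorem 3. Condition on the reference and apply the maximal Azuma inequality to each coordinate at each interpolation node. For $\lambda\ge1$, with probability at least $1-e^{-\lambda}$,
$$D_U\le D'+C(h^r+D')\sqrt{\lambda/m}.\tag{5}$$

**Halving.** The candidates are the cubes of level $\ell_1$ if $d\ge2r$, and those of level $\ell_0$ otherwise. The value of a candidate is the maximum of $\|A(I_Uy(1)-\hat c)\|_U$ over the level-$\ell_1$ cubes $U$ that it contains. Its score uses $Y_U(1)$ in place of $I_Uy(1)$. The largest value is within $C\varepsilon$ of $\delta^\star$.

In round $i$, compute fresh paths for the survivors, their ancestors and their descendants. For a cube of side $h$ that is $j$ levels away from the candidates, take
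$$m=\lceil(i+j)^7\,\Gamma h^{2r}/\varepsilon^2\rceil,\qquad\lambda=C_3(i+j)\Gamma.$$
For large $C_3$, inequality (5) holds at all cubes related to a given candidate, except with probability $\sum_j2^{dj}e^{-C_3(i+j)\Gamma}\le\gamma e^{-i-2}$. Since $\varepsilon\le(2h)^r$, it then gives
$$D_U\le\big(1+C(i+j)^{-3}\big)D'+C\varepsilon(i+j)^{-3}.$$
Iterating yields $D_U\le C\varepsilon/i^2$ on level $\ell_1$. So Lemma 2 applies with $\alpha=O(\varepsilon)$.

**Cost.** If $d\ge2r$, the rounds cost at most
$$C\Gamma h_1^{-d}\sum_{i,j}(i+j)^7\,2^{2rj}\min\{2^{1-i},2^{-dj}\}.$$
For $d>2r$, the minimum is at most $2\cdot2^{-i/(2d)}2^{-(d-1/2)j}$, so the series converges. For $d=2r$, both indices are $O(\ln(1/\varepsilon))$, and the sum is $O(\ln^9(1/\varepsilon))$.

If $d<2r$, the rounds cost at most
$$C\Gamma\varepsilon^{-2}h_0^{2r-d}\sum_{i,j}(i+j)^7\,2^{-i}\,2^{-(2r-d)j},$$
which is $O(h_0^{-n})$ by (4). ∎

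### Proof of Theorem 5 (Access to the Weights)

Pad a $k$-CNF formula to $N=dp$ variables, indexed by pairs $(i,j)$ with $1\le i\le d$ and $0\le j<p$. Put $a=1/(4d)$ and define
$$t_{i,0}=x_i/a-1,\qquad t_{i,j+1}=1-|2t_{i,j}-1|,\qquad s_{ij}=a2^{-j}(t_{i,j}-\tfrac12).$$
Each $s_{ij}$ is $1$-Lipschitz. Represent a literal by $\pm s_{ij}$ and a clause by the maximum of its literals. Let $g$ be the positive part of the minimum of all clauses and of $x_1-a/2$.

The field $f=g\,e_n$ is a ReLU network of polynomial size, lies in $\mathcal F_1$, and vanishes near the origin. Since $g$ does not depend on $x_n$, the flow is $\chi(x)=x+g(x)e_n$.

If $g(x)>0$, the signs of the $s_{ij}$ give a satisfying assignment. So an unsatisfiable formula gives $f=0$ and $\delta^\star=1$.

Given a satisfying assignment, set $t_{i,p}=1/2$. Going backwards, choose $t_{i,j}$ as $t_{i,j+1}/2$ or $1-t_{i,j+1}/2$, according to the required sign. By induction, $t_{i,j}$ is at least $2^{j-p-1}$ away from $0$ and $1$. Hence $|t_{i,j}-\frac12|=(1-t_{i,j+1})/2\ge2^{j-p-1}$.

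This gives $x_1,\dots,x_d\in[a,2a]$ with $g\ge a2^{-p-1}$. Complete them to a unit vector $x$ with $x_n\ge1/2$. Then
$$\delta^\star\ge\langle x,\chi(x)\rangle\ge1+a2^{-p-2}.$$
A verifier with $\varepsilon=a2^{-p-3}$ therefore decides satisfiability. The stated running time would be $2^{(1-\eta/d)N}\mathrm{poly}(N)$ for every $k$, which contradicts randomized SETH. ∎
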